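# Optimal tests at every noise level need not aggregate to an optimal test

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model replaces a goodness-of-fit problem by a family of testing problems in Fisher divergence, one for each noise level. For nulls bounded below on an interval, optimal statistics for these problems were recently shown to aggregate into a minimax test in total variation. We determine how far this principle extends. Our alternatives are $\alpha$-Hölder perturbations of a null on $\mathbb R^d$, with likelihood ratio between $1/2$ and $3/2$. We ask for the best total variation rate that minimax optimality at every noise level can guarantee.

For a log-concave null this rate is $(\sqrt{V_n}/n)^{2\alpha/(4\alpha+d)}$, where $V_n$ is the volume on which the null density is at least $1/n$. It is minimax exactly when the support is bounded, so the principle fails for the Gaussian. For polynomial tails we find the exact exponent. For the Cauchy null and $\alpha>1$, the guarantee is $n^{-2\alpha/(6\alpha+1)}$, whereas the minimax rate is $n^{-2\alpha/(4\alpha+1)}$. The lower bound constructs tests, optimal at every noise level, whose joint law is almost the same under the null and under one easily detected alternative. For Student nulls on the line, applying the null distribution function before adding noise restores the minimax exponent.

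## 1 Introduction

A diffusion model describes a distribution through the scores of its noised versions. This suggests a modular approach to testing: compare the data with the null at each noise level, as well as is statistically possible, and then combine the results.

The paper *Diffusion models are optimal for hypothesis testing* (Anonymous; henceforth DMO) gives this approach a minimax foundation. For densities bounded above and below on $[-1,1]$, it obtains the squared Fisher divergence testing rate $\frac1{nt^2}\wedge\frac1{nt^{5/4}}\wedge\frac1t$. Its Question 2 asks whether optimality at each level leads, after aggregation, to optimality in total variation. For Hölder alternatives in that setting, its answer is yes.

We show that unbounded support can change the answer. The hardest alternatives in Fisher divergence then lie in the tails of the null, and they set the minimax radius at each level. A perturbation of the bulk can stay below all of these radii at once, although it is easy to detect.

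### 1.1 Background on diffusion models

Let $X_t=\mu+\sqrt t\,Z$, where $\mu\sim f$ and $Z\sim N(0,I_d)$ are independent. Write $\varphi_t$ for the $N(0,tI_d)$ density and $P_tg=g*\varphi_t$. For a null density $f_0$, put $p=P_tf$ and $p_0=P_tf_0$. As in DMO,

$$\mathbb F_t(f\|f_0)=\int|\nabla\log p-\nabla\log p_0|^2\,p_0 .$$

A forward process with marginal $a\mu+bZ$, where $a,b>0$, has Fisher divergence $a^{-2}\mathbb F_{b^2/a^2}$. It therefore poses the same testing problems, and our lower bounds also cover the variance preserving process.

### 1.2 Hypothesis testing

We observe i.i.d. $\mu_1,\dots,\mu_n\sim f$. Fix $\alpha,L>0$. Let $\mathcal H_\alpha$ consist of the functions whose derivatives of order less than $\alpha$ are bounded by $L$, and whose derivatives of order $\lceil\alpha\rceil-1$ are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $L$. Define

$$\mathcal F=\{\text{densities } f:|f-f_0|\le f_0/2\},\qquad \mathcal F_\alpha=\{f\in\mathcal F:f-f_0\in\mathcal H_\alpha\}.$$

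We thus keep the bounded likelihood ratios of DMO and vary the null.

**Assumption 1.** *The density $f_0$ is bounded, and it is positive and Lipschitz on a closed cube $Q_0$.*

This is assumed throughout. We may take $Q_0$ centered at the origin with diameter at most one. Our sharp results concern two kinds of null:

- **(L)** $f_0$ is log-concave. We write $V_n=|\{f_0\ge1/n\}|$.
- **(P$_\nu$)** $f_0(x)\asymp(1+|x|)^{-d-\nu}$ for some $\nu>0$.

The *risk* of a possibly randomized test is its Type I error plus its worst Type II error. We test $H_0:f=f_0$ against either of

$$H_1:\ \mathbb F_t(f\|f_0)\ge r,\quad f\in\mathcal F_\alpha,\tag{1}$$

$$H_1:\ \mathrm d_{\rm TV}(f,f_0)\ge\varepsilon,\quad f\in\mathcal F_\alpha.\tag{2}$$

Let $\varepsilon_t^2(\delta)$ be the infimum of the $r$ for which some test has risk at most $\delta$ in (1). Define $\varepsilon_t^2(\delta;\mathcal F)$ likewise, with $\mathcal F$ replacing $\mathcal F_\alpha$. Let $\varepsilon^*$ be the minimax rate for (2).

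**Definition 1.** *A family of tests $(\phi_{t,\delta})$, indexed by $t>0$ and $\delta\in[1/n,1/2]$, is* optimal *if each $\phi_{t,\delta}$ has risk at most $3\delta$ in (1) at $r=144\,\varepsilon_t^2(\delta)$. An* aggregator *is any measurable $\{0,1\}$-valued function of all these decisions.*

Any larger constants could replace $3$ and $144$.

**Definition 2.** *We write $\varepsilon^{\rm agg}\lesssim\rho_n$ if (i) holds, and $\varepsilon^{\rm agg}\gtrsim\rho_n$ if (ii) holds, for every $\eta\in(0,1)$ and all large $n$.*

*(i) Some aggregator, applied to any optimal family, has risk at most $\eta$ in (2) at $\varepsilon=C_\eta\rho_n$.*

*(ii) For some optimal family, every aggregator has risk at least $1-\eta$ in (2) at $\varepsilon=c_\eta\rho_n$.*

**Question.** *What is $\varepsilon^{\rm agg}$, and when does it match $\varepsilon^*$?*

All statements are for large $n$. Constants may depend on $f_0,d,\alpha,L$ and on fixed error levels.

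### 1.3 Main contributions

Put

$$\varepsilon_{\rm bulk}=n^{-\frac{2\alpha}{4\alpha+d}},\qquad \varepsilon_{\rm tail}=n^{-\frac{2\alpha}{2\alpha+d+d(\alpha+d)/\nu}},\qquad \varepsilon_{\rm mask}=n^{-\frac{2\alpha}{4\alpha+d+2\alpha d/\nu}}.$$

Theorem 3 and Proposition 3 give the following rates.

| Null | $\varepsilon^*$ | $\varepsilon^{\rm agg}$ |
|---|---|---|
| (L) | $\varepsilon_{\rm bulk}$ | $V_n^{\alpha/(4\alpha+d)}\,\varepsilon_{\rm bulk}$ |
| (P$_\nu$) | $\varepsilon_{\rm bulk}\vee\varepsilon_{\rm tail}$ | $\varepsilon_{\rm mask}\vee\varepsilon_{\rm tail}$ |

The entries are sharp up to constants, except that the upper bound carries a factor $\log^2n$ when $\varepsilon_{\rm tail}$ attains the maximum.

Under (L), aggregation is therefore optimal if and only if the support is bounded. For the Gaussian, it effectively divides the sample size by $(\log n)^{d/4}$. Under (P$_\nu$), it loses a power of $n$ exactly when $2\alpha\nu>d(d-\alpha)$, which holds for every $\nu$ if $\alpha\ge d$. For the Cauchy null and $\alpha=2$, the two rates are $n^{-4/9}$ and $n^{-4/13}$.

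These results describe what optimality at every level guarantees. They do not exclude every test that uses scores, and the family in our lower bound is constructed for the purpose. Proposition 4 shows that the natural $U$-statistics miss the same alternative when read at finite precision.

The column for $\varepsilon^*$ adapts the local minimax theory of Balakrishnan & Wasserman (2019) and Chhor & Carpentier (2021) to our class, and we do not claim it as new. Gerber & Polyanskiy (2022) place perturbations where the null is small to obtain Hellinger lower bounds, an idea we also use.

For score *estimation*, Dou et al. (2024) treat compact support, while Yu & Yu (2026) and Liu (2026) obtain tail-dependent rates. English et al. (2026) prove minimax optimality of a generative two-sample test with specially designed noise, and obtain a slower upper bound with Gaussian noise. We know of no earlier lower bound for aggregating optimal Fisher divergence tests.

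## 2 Testing in Fisher divergence

For $f\in\mathcal F$, write $g=f-f_0$, $u=g/f_0$ and $v=P_tg/p_0$. Conditional moments given $X_t=x$ are always taken under the null, so $v(x)=E[u(\mu)\mid x]$. Define $A_tu=\nabla v$ and

$$\mathbb U_t(g)=\|A_tu\|^2=\int|\nabla v|^2p_0 .$$

The score difference is $\nabla v/(1+v)$, and $|v|\le1/2$. Hence

$$\tfrac49\,\mathbb U_t(g)\le\mathbb F_t(f\|f_0)\le4\,\mathbb U_t(g).\tag{3}$$

Following DMO, we estimate a quadratic proxy by a $U$-statistic. For a truncation set $S$, define $\kappa(\mu)\in L^2(p_0;\mathbb R^d)$ and the statistic by

$$\kappa(\mu)(x)=1_S(\mu)\,\nabla_x\frac{\varphi_t(x-\mu)}{p_0(x)},\qquad \widehat{\mathbb U}_t=\frac1{n(n-1)}\sum_{i\ne j}\langle\kappa(\mu_i)-E_{f_0}\kappa,\ \kappa(\mu_j)-E_{f_0}\kappa\rangle .\tag{4}$$

We use the sets $S=S_t$ of Lemma 6. Put

$$\Psi_t=\begin{cases}\sqrt{V_n}\big/\big(n(t\wedge1)^{d/4}\big)&\text{under (L)},\\[2pt] \big(n(t\wedge1)^{d/4}\big)^{-2\nu/(2\nu+d)}&\text{under (P}_\nu),\end{cases}\qquad r_t=\frac{\log(e+t)}t\,\Psi_t .$$

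**Proposition 1.** *Under (L) or (P$_\nu$), we have $\varepsilon_t^2(\delta)\le\varepsilon_t^2(\delta;\mathcal F)\lesssim r_t/\delta$, uniformly in $t>0$ and $\delta\in(0,1)$.*

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\gamma>0$. There is $c>0$ such that the following hold.*

*(a) Under (P$_\nu$), if $t\le c$, then $\varepsilon_t^2(\delta;\mathcal F)\asymp t^{-1}\big(1\wedge(nt^{d/4})^{-2\nu/(2\nu+d)}\big)$.*

*(b) Under (L), if $t\le c/\log^2n$ and $nt^{d/4}\ge n^\gamma$, then $\varepsilon_t^2(\delta;\mathcal F)\asymp\sqrt{V_n}/(nt^{1+d/4})$.*

For $d=1$ and bounded support, part (b) recovers the rate $1/(nt^{5/4})$. The proofs are in Appendices B.1 and C.1.

## 3 Testing in total variation distance

### 3.1 An alternative hidden at every noise level

Call a set $\Omega$ *$h$-regular*, with constant $C_0$, if

$$f_0(y)\le C_0f_0(x)e^{|x-y|/h}\qquad\text{for all }x\in\Omega,\ y\in\mathbb R^d.\tag{5}$$

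**Proposition 2.** *Fix $c_0,C_0>0$. Let $\Omega$ be an $h_0$-regular finite union of dyadic cubes of side $h_0\le1$, with volume $V\ge c_0$. Put $h=(\sqrt V/n)^{2/(4\alpha+d)}$, and suppose*

$$h\le h_0^2\wedge n^{-c_0},\qquad \inf_\Omega f_0\ge c_0h^{2\alpha}/V .$$

*Then there is $f_*=f_0+g_*\in\mathcal F_\alpha$, with $g_*$ supported in $Q_0$, such that*

$$\mathrm d_{\rm TV}(f_*,f_0)\gtrsim h^\alpha,\qquad \mathbb U_t(g_*)\le\varepsilon_t^2(1/2)\quad\text{for every }t>0.$$

*The implied constant depends on $\Omega$ only through $c_0$ and $C_0$.*

The proof is in Appendix C.2. No single level is required to detect $f_*$, but an aggregator might still pool weak evidence from many levels. The next theorem shows that there need be no evidence to pool.

**Theorem 2.** *In the setting of Proposition 2, there is an optimal family whose joint laws under $f_0$ and $f_*$ are within $2/n$ in total variation.*

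*Proof.* Write $\boldsymbol\mu$ for the sample. We have $n\,\mathrm d_{\rm TV}(f_*,f_0)^2\gtrsim\sqrt V\,h^{-d/2}\gtrsim n^{c_0d/2}$. By Hoeffding's inequality, counting the observations in $\{g_*>0\}$ gives a test $B$ of $f_0$ against $f_*$ with both errors at most $1/n$.

Form $\boldsymbol\mu'$ by replacing each observation, independently with probability $1/2$, by a draw from $f_0-g_*$. If $\boldsymbol\mu$ is sampled from $f_0+g\in\mathcal F_\alpha$, then $\boldsymbol\mu'$ is sampled from

$$f'=f_0+(g-g_*)/2\in\mathcal F_\alpha .$$

Let $\Pi=\boldsymbol\mu$ if $B=0$, and $\Pi=\boldsymbol\mu'$ if $B=1$. Under both $f_0$ and $f_*$, the law of $\Pi$ is within $1/n$ of $f_0^{\otimes n}$.

Choose tests $\phi_{t,\delta}$ with risk at most $\delta$ at $r=2\varepsilon_t^2(\delta)$. It remains to show that the family $\phi_{t,\delta}(\Pi)$ is optimal. Passing to $\Pi$ increases the Type I error by at most $1/n$.

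Suppose $\mathbb F_t(f\|f_0)\ge144\,\varepsilon_t^2(\delta)$. By (3), $\mathbb U_t(g)^{1/2}\ge6\varepsilon_t(\delta)$, while $\mathbb U_t(g_*)^{1/2}\le\varepsilon_t(\delta)$. The triangle inequality and (3) give $\mathbb F_t(f'\|f_0)\ge\frac{25}9\varepsilon_t^2(\delta)$. So $\phi_{t,\delta}$ detects both $f$ and $f'$. Since $\Pi\in\{\boldsymbol\mu,\boldsymbol\mu'\}$, the Type II error at most doubles. The risk is at most $2\delta+1/n\le3\delta$. $\square$

**Corollary 1.** *Suppose $f_0$ is continuous and $\{f_0>0\}$ has infinite volume. For every $M$ and all large $n$, there is an optimal family for which every aggregator has risk at least $1-2/n$ in (2) at $\varepsilon=M\varepsilon_{\rm bulk}$.*

*Proof.* Choose a compact union of dyadic cubes in $\{f_0>0\}$ with large fixed volume $V$. By continuity and boundedness of $f_0$, it is $h_0$-regular with $C_0=2$ for a small fixed $h_0$. Theorem 2 applies for large $n$ with $c_0=1/(4\alpha+d)$. The separation is $\gtrsim V^{\alpha/(4\alpha+d)}\varepsilon_{\rm bulk}$, with a constant independent of $V$. $\square$

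### 3.2 Aggregation

We first record the benchmark.

**Proposition 3.** *If $f_0(x)\lesssim(1+|x|)^{-d-\nu}$ with $2\alpha\nu>d(\alpha+d)$, and in particular under (L), then $\varepsilon^*\asymp\varepsilon_{\rm bulk}$. Under (P$_\nu$) with $2\alpha\nu\le d(\alpha+d)$, we have $\varepsilon_{\rm tail}\lesssim\varepsilon^*\lesssim\varepsilon_{\rm tail}\log^2n$.*

Hence aggregation is suboptimal for every null in Corollary 1 that satisfies the first tail bound. For our two families we can quantify the loss.

**Theorem 3.**

*(a) Under (L), $\varepsilon^{\rm agg}\asymp(\sqrt{V_n}/n)^{2\alpha/(4\alpha+d)}$.*

*(b) Under (P$_\nu$) with $2\alpha\nu>d(d-\alpha)$, $\varepsilon^{\rm agg}\asymp\varepsilon_{\rm mask}$.*

*(c) Under (P$_\nu$) with $2\alpha\nu\le d(d-\alpha)$, $\varepsilon_{\rm tail}\lesssim\varepsilon^{\rm agg}\lesssim\varepsilon_{\rm tail}\log^2n$.*

The upper bounds are proved in Appendices B.2 and B.3, and the lower bounds in Appendix C.3. The obstruction also affects the unmodified statistics (4).

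**Proposition 4.** *Assume (L) or (P$_\nu$). Take $g_*$ from Proposition 2 and $0<\lambda\le1$. Samples from $f_0$ and $f_0+\lambda g_*$ can be coupled so that their statistics satisfy*

$$E|\widehat{\mathbb U}_t-\widehat{\mathbb U}'_t|\lesssim\sqrt\lambda\,r_t\qquad\text{for all }t>0.$$

The proof is in Appendix C.4. For any weight measure $W$, the statistic $\int\widehat{\mathbb U}_t\,dW$ therefore moves by only an $O(\sqrt\lambda)$ fraction of the threshold $\int r_t\,dW$.

Alternatively, suppose the statistics are read at $N$ levels with independent uniform errors on $[-\gamma r_t,\gamma r_t]$. Their joint laws under the two densities are then within $O(N\sqrt\lambda/\gamma)$ in total variation. In case (b) of Theorem 3, take $\lambda$ to be a small negative power of $n$. This distance then vanishes for $N=n^{o(1)}$ and $\gamma=n^{-o(1)}$, while the separation still exceeds $\varepsilon^*$ by a power of $n$.

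### 3.3 Changing coordinates

DMO remarks that a known null on the line can be made uniform through its distribution function $G$. This map preserves total variation, but it preserves neither the Hölder class nor the Fisher divergence. It can change the answer to our question.

**Theorem 4.** *Let $d=1$. Assume (P$_\nu$) and $|f_0^{(j)}|\lesssim f_0$ for $1\le j\le\lceil\alpha\rceil$, as holds for Student densities. Pose (1) for the transformed data $G(\mu_i)$ and the image of $\mathcal F_\alpha$. Then $\varepsilon^{\rm agg}$ satisfies the bounds stated for $\varepsilon^*$ in Proposition 3.*

The proof, in Appendix B.4, uses the fact that different spatial regions are now resolved at different noise levels.

## References

- Anonymous. *Diffusion models are optimal for hypothesis testing.* Manuscript.
- S. Balakrishnan and L. Wasserman (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47.
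- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- J. Chhor and A. Carpentier (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.
- Z. Dou, S. Kotekal, Z. Xu and H. H. Zhou (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
- E. English, K. Fukumizu and T. Suzuki (2026). Two-sample testing via generative processes. arXiv:2610.08277.
- P. R. Gerber and Y. Polyanskiy (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- B. Klartag and E. Putterman (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* 32.
- J. Liu (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.
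- Y. Yu and L. Yu (2026). Diffusion models with heavy-tailed targets: score estimation and sampling guarantees. arXiv:2601.06715.

# Appendices

## A Preliminaries

We use the inequality of Brascamp & Lieb (1976) in the following form. If a law has density $e^{-W}$ with $W-|x|^2/(2\sigma)$ convex, then $\operatorname{Var}F\le\sigma E|\nabla F|^2$. In particular, its covariance is at most $\sigma I$.

Put $\Lambda_t=t^{-1}\sup_x\|\operatorname{Cov}(\mu\mid x)\|_{\rm op}$ and $\chi_t^2=\int v^2p_0$. For $R=1,2,4,\dots$, define the shells $D_R=\{R-1\le|x|_\infty<2R-1\}$.

**Lemma 1.** *For $f\in\mathcal F$, the following hold.*

*(a) $A_tu(x)=t^{-1}\operatorname{Cov}(u(\mu),\mu\mid x)$. As an operator on $L^2(f_0)$, $A_t$ satisfies $\|A_t\|^2\le\Lambda_t/t$.*

*(b) $\chi_t^2=\chi_T^2+\int_t^T\mathbb U_s\,ds$ for $0<t<T$.*

*(c) $\mathbb U_t\le4\,\mathbb U_s$ if $0<t-s\le s/(2\Lambda_s)$.*

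Part (b) is the $\chi^2$ form of de Bruijn's identity. Part (c) adapts a gradient contraction known for log-concave measures (Klartag & Putterman, 2023).

*Proof.* (a) Differentiation gives

$$\nabla_x\frac{\varphi_t(x-\mu)}{p_0(x)}=\frac{\varphi_t(x-\mu)}{p_0(x)}\cdot\frac{\mu-E[\mu\mid x]}t.\tag{6}$$

This proves the formula. Conditional Cauchy–Schwarz gives the norm bound.

(b) Both $vp_0$ and $p_0$ solve the heat equation. Hence

$$\partial_t\chi_t^2=\int\Big(v\,\Delta(vp_0)-\tfrac12v^2\Delta p_0\Big)=-\int|\nabla v|^2p_0 .$$

The integration by parts is justified because $v$ is bounded and the derivatives of both Gaussian convolutions are integrable.

(c) The Hessian of $\log P_sf_0$ is $s^{-2}\operatorname{Cov}(\mu\mid X_s)-I/s\preceq(\Lambda_s/s)I$. Along the Brownian path, the law of $X_s$ given $X_t=x$ therefore satisfies the Brascamp–Lieb hypothesis with $\sigma=2(t-s)$. By the Markov property and (a),

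$$\nabla v_t(x)=(t-s)^{-1}\operatorname{Cov}(v_s(X_s),X_s\mid x).$$

Thus $|\nabla v_t(x)|^2\le4E[|\nabla v_s(X_s)|^2\mid x]$. Integrate over $x$. $\square$

**Lemma 2.** *Let $\xi_i$ be i.i.d. Hilbert-valued features with mean $\theta$ and covariance $\Sigma$. Suppose $\theta=0$ under the null, and $\|\Sigma\|_{\rm HS}\le nr$ under the null and all alternatives. The test that rejects when*

$$T=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle\ge\frac{16r}\delta$$

*has risk at most $\delta$ against $\|\theta\|^2\ge32r/\delta$.*

*Proof.* With $\zeta_i=\xi_i-\theta$,

$$T=\|\theta\|^2+\frac2n\sum_i\langle\theta,\zeta_i\rangle+\frac1{n(n-1)}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle.\tag{7}$$

The variance is $\frac4n\langle\theta,\Sigma\theta\rangle+\frac2{n(n-1)}\operatorname{tr}\Sigma^2\le4r\|\theta\|^2+4r^2$. Apply Chebyshev's inequality. $\square$

## B Proofs of the upper bounds

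### B.1 Proof of Proposition 1

Put $N_t(S)=\int\sup_{\mu\in S}\varphi_t(x-\mu)\,dx$, with $N_t(\emptyset)=0$. The operator $\Gamma=E_{f_0}[\kappa\otimes\kappa]=A_t1_SA_t^*$ has norm at most $\Lambda_t/t$. By (6),

$$\operatorname{tr}\Gamma=t^{-2}\int E\big[1_S(\mu)\varphi_t(x-\mu)\,|\mu-E[\mu\mid x]|^2\,\big|\,x\big]\,dx\le d\,\Lambda_tN_t(S)/t .$$

Under any $f\in\mathcal F$, the covariance of $\kappa$ satisfies $0\preceq\Sigma\preceq\frac32\Gamma$. Therefore

$$\|\Sigma\|_{\rm HS}\lesssim\|\Gamma\|_{\rm HS}\lesssim\Lambda_t\sqrt{N_t(S)}/t.\tag{8}$$

The mean of $\kappa-E_{f_0}\kappa$ is $A_t(u1_S)$. By Lemma 2, the statistic (4) detects, with risk at most $\delta$, all alternatives with

$$\|A_t(u1_S)\|^2\ge C\Lambda_t\sqrt{N_t(S)}/(nt\delta).\tag{9}$$

Also $\|A_t(u1_{S^c})\|^2\le(\Lambda_t/t)\int_{S^c}f_0$. With (3), this gives

$$\varepsilon_t^2(\delta;\mathcal F)\lesssim\frac{\Lambda_t}{t\delta}\Big(\frac{\sqrt{N_t(S)}}n+\int_{S^c}f_0\Big).$$

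For $S=\emptyset$, the bound holds because the alternative is then empty. Lemma 6 completes the proof. $\square$

This also gives the upper bounds in Theorem 1, using $S=\emptyset$ for the bound $1/t$.

### B.2 Aggregation: upper bounds in Theorem 3

Under (L), set $\rho=(\sqrt{V_n}/n)^{2\alpha/(4\alpha+d)}$ and $\beta=d/4$. Log-concave densities decay exponentially, so $V_n\lesssim\log^dn$ and $f_0\lesssim(1+|x|)^{-d-\nu}$ for every $\nu$. Fix $\nu>2d\beta/\alpha$ in this case.

Under (P$_\nu$), set $\rho=\varepsilon_{\rm mask}$ and $\beta=\nu d/(4\nu+2d)$. With $t_*=\rho^{2/\alpha}$, both cases give

$$\Psi_t=\rho^2\big(t_*/(t\wedge1)\big)^\beta .$$

**The aggregator.** Let $K$ be a large constant. Cover $[n^{-K},n^K]$ by the grid $\tau_{j+1}=\tau_j(1+c/\log(e+\tau_j))$. By Lemma 6(a), we can choose $c$ so that Lemma 1(c) applies between neighbors.

Put $\ell(t)=1+\log^2(t/t_*)$ and $\delta_j=c'\eta/\ell(\tau_j)$. The grid has $O(1)$ points per dyadic interval below $1$. Above $1$ it has $O(\log^2n)$ points, and there $\ell\gtrsim\log^2n$. Thus $\sum_j\delta_j\le\eta/6$ for small $c'$, and each $\delta_j\ge1/n$.

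Reject if any $\phi_{\tau_j,\delta_j}$ rejects. This test has risk at most $\eta$ against all $f$ with $\mathbb F_{\tau_j}\ge144\,\varepsilon_{\tau_j}^2(\delta_j)$ for some $j$. By Proposition 1 and Lemma 1(c), every other $f\in\mathcal F_\alpha$ satisfies

$$\mathbb U_t\lesssim\ell(t)r_t\qquad(n^{-K}\le t\le n^K).$$

It remains to bound $\|g\|_1$ for such $f$.

**Integration over noise levels.** Since $|v|\le1/2$ and $\int g=0$,

$$\chi_T^2\le\|P_Tg\|_1\lesssim\int f_0(\mu)\big(1\wedge|\mu|/\sqrt T\big)\,d\mu .$$

This is at most $1/n\lesssim\Psi_1$ for $T=n^K$. For $n^{-K}\le t\le t_*$, Lemma 1(b) now gives

$$\chi_t^2\lesssim\int_t^1\ell(s)\Psi_s\frac{ds}s+\Psi_1\log^4n\lesssim\ell(t)\Psi_t.\tag{10}$$

The last step uses $\Psi_s=\Psi_t(t/s)^\beta$ and the fact that $t_*$ is polynomially small. The final bound also holds for $t<n^{-K}$, where $\Psi_t\ge1$.

**Return to total variation.** Let $m=\lceil\alpha\rceil$. The operator $(I-P_t)^m$ annihilates polynomials of degree less than $2m$. Taylor's theorem therefore gives $\|(I-P_t)^mg\|_\infty\lesssim t^{\alpha/2}$, and so

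$$|g|\lesssim t^{\alpha/2}+\sum_{j=1}^m|P_{jt}g| .$$

For $s\le m$ we have $\int_{D_R}P_sf_0\lesssim R^{-\nu}$. By Cauchy–Schwarz and the monotonicity of $\chi_t^2$,

$$\int_{D_R}|g|\lesssim R^dt^{\alpha/2}+\sqrt{R^{-\nu}\chi_t^2}\qquad(t\le1).$$

Take $t=t_*R^{-(2d+\nu)/(\alpha+\beta)}$ and apply (10). Together with $|g|\le f_0$, this yields

$$\|g\|_1\lesssim\sum_R\min\{R^{-\nu},\ (1+\log R)\rho R^q\},\qquad q=\frac{2d\beta-\alpha\nu}{2(\alpha+\beta)}.\tag{11}$$

If $q<0$, the sum is $O(\rho)$. This covers (L). Under (P$_\nu$), the condition $q<0$ is equivalent to $2\alpha\nu>d(d-\alpha)$.

If $q\ge0$, splitting the sum at $R=\rho^{-1/(\nu+q)}$ gives $O(\rho^{\nu/(\nu+q)}\log^2n)$. Substitution shows that $\rho^{\nu/(\nu+q)}=\varepsilon_{\rm tail}$. $\square$

### B.3 Upper bounds in Proposition 3

Define

$$s_R=(n^2R^{2\nu+3d})^{-1/(4\alpha+d)},\qquad z_R=\frac{(R/s_R)^{d/2}}n=\varepsilon_{\rm bulk}^2R^\sigma,\qquad \sigma=\frac{d(2\alpha+2d+\nu)}{4\alpha+d}.$$

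These satisfy $R^ds_R^{2\alpha}=R^{-d-\nu}z_R$.

**Lemma 3.** *If $f_0\lesssim(1+|x|)^{-d-\nu}$, some test has risk at most $\delta$ against all $f\in\mathcal F_\alpha$ with $\int_{D_R}g^2\ge CR^{-d-\nu}z_R/\delta$.*

*Proof.* Partition $D_R$ into cubes of side $\asymp s_R$. Take a Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $\alpha$. As features, use its values at $\mu_i$, centered under the null.

There are $O((R/s_R)^d)$ features, with covariance at most $CR^{-d-\nu}I$. So Lemma 2 applies with $r\asymp R^{-d-\nu}z_R$. The mean $\theta$ consists of the coefficients of the projection of $g$. By Taylor's theorem, $\int_{D_R}g^2-\|\theta\|^2\lesssim R^ds_R^{2\alpha}\asymp r$. $\square$

Run these tests with $\delta_R=c\eta/(1+\log R)^2$, and reject if any rejects. An alternative covered by none of them satisfies

$$\int_{D_R}|g|\lesssim(1+\log R)\sqrt{R^{-\nu}z_R}\qquad\text{for all }R.\tag{12}$$

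We obtain the sum in (11) with $\rho=\varepsilon_{\rm bulk}$ and $q=\frac{d(\alpha+d)-2\alpha\nu}{4\alpha+d}$. Again $\rho^{\nu/(\nu+q)}=\varepsilon_{\rm tail}$, and both upper bounds follow. $\square$

### B.4 Proof of Theorem 4

The transformed density is $1+\tilde u$ on $(0,1)$, where $\tilde u=u\circ G^{-1}$. Extend $\tilde u$ by zero. In this proof, $A_t$, $\chi_t^2$ and $\varepsilon_t$ refer to the transformed problem. Its null is log-concave, so $\Lambda_t\le1$. Put $I_R=G(D_R)$, which has length $\asymp R^{-\nu}$, and $t_R=(R^{-1-\nu}s_R)^2$.

**The Fisher radius.** For $t\in[t_{2R},t_R]$, take $S=\bigcup_{R'>R}I_{R'}$. This is a union of two intervals, and $N_t(S)\lesssim R/s_R$. By (9), we can detect $\|A_t(\tilde u1_S)\|^2\ge Cz_R/(t\delta)$ with risk $\delta/2$.

Also run Lemma 3 on each shell $R'\le R$, with error level $c\delta(R'/R)^{\sigma/2}$. An alternative covered by none of these shell tests satisfies

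$$\|A_t(\tilde u1_{S^c})\|^2\le\frac1t\sum_{R'\le R}\int_{D_{R'}}\frac{g^2}{f_0}\lesssim\frac{z_R}{t\delta}.$$

Hence $\varepsilon_t^2(\delta)\lesssim z_R/(t\delta)$. For $t\ge t_1$, Proposition 1 gives $\varepsilon_t^2(\delta)\lesssim\log(e+t)/(\delta nt(t\wedge1)^{1/4})$.

Now use the aggregator of Appendix B.2 with $t_*=t_1$. The $z_R$ grow geometrically, the $t_R$ decrease geometrically, and $z_1=1/(nt_1^{1/4})$. The integration in (10) therefore shows that every alternative not covered by the aggregator satisfies

$$\chi_{t_R}^2\lesssim(1+\log R)^2z_R\qquad\text{for all }R.$$

**The bias.** Fix $y\in I_R$. Put $x(z)=G^{-1}(y+R^{-1-\nu}z)$ and $H=R^{-1-\nu}/f_0$. For $|z|\le c$, the point $x(z)$ lies within distance one of $D_R$ and solves $x'=H(x)$. In that region, $H$ has bounded derivatives through order $\lceil\alpha\rceil$.

It follows that $z\mapsto R^{-1-\nu}\tilde u(y+R^{-1-\nu}z)$, which equals $(gH)(x(z))$ on $[-c,c]$, has bounded $\alpha$-Hölder norm there. It is also bounded on $\mathbb R$. Its Taylor remainder at zero is therefore $O(|z|^\alpha)$ for all $z$. Consequently,

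$$|(I-P_{t_R})^m\tilde u|\lesssim R^{1+\nu}s_R^\alpha\quad\text{on }I_R .$$

The smoothed uniform density is at most one. Cauchy–Schwarz thus gives

$$\int_{D_R}|g|=\int_{I_R}|\tilde u|\lesssim Rs_R^\alpha+\sqrt{R^{-\nu}\chi_{t_R}^2}\lesssim(1+\log R)\sqrt{R^{-\nu}z_R}.$$

This is (12), so the upper bounds follow. The lower bounds hold because an aggregated test is itself a test for (2). $\square$

## C Lower bounds

### C.1 Testing in Fisher divergence

We use Ingster's random-sign prior (see Ingster & Suslina, 2003), with amplitudes proportional to $\sqrt{f_0}$. As in Dou et al. (2024) and DMO, the bumps have width at least a large multiple of $\sqrt t$.

Fix a smooth $\omega$ supported inside $(-\frac12,\frac12)^d$, with $|\omega|\le1$. Take it odd in $x_1$, nonnegative for $x_1>0$, and equal to one on some subcube.

**Lemma 4.** *Fix $\delta\in(0,1)$. Let $\Omega$ be an $h$-regular finite union of nonoverlapping cubes of side $h\le1$, with volume $V$. Suppose*

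$$0<w\le\inf_\Omega f_0\wedge\frac1{n\sqrt{Vh^d}} .$$

*There are densities $f_b\in\mathcal F$ against which every test has risk greater than $\delta$, and which satisfy*

$$\mathrm d_{\rm TV}(f_b,f_0)\gtrsim V\sqrt{w\inf_\Omega f_0},\qquad \mathbb F_t(f_b\|f_0)\gtrsim wV/h^2\quad\text{for all }t\le ch^2 .$$

*If $w\sup_\Omega f_0\le h^{2\alpha}$, they belong to $\mathcal F_\alpha$. The constants depend only on $C_0,d,\alpha,L,\delta$.*

*Proof.* Let the cubes be $Q_i$, $i\ge1$, with centers $x_i$. Put $\pi_i=f_0(x_i)$ and $a_i=c_1\sqrt{w\pi_i}$. For signs $b_i$, define

$$g_i(x)=a_i\,\omega\big((x-x_i)/h\big),\qquad g_b=\sum_ib_ig_i,\qquad f_b=f_0+g_b .$$

By (5), $f_0\asymp\pi_i$ on $Q_i$. We have $a_i\le c_1\pi_i$, and $a_i\le c_1h^\alpha$ under the last hypothesis. For small $c_1$, this proves the membership claims. The total variation bound follows by summing $a_ih^d$.

Let $\bar P$ be the uniform mixture of the $f_b^{\otimes n}$. Then

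$$1+\chi^2(\bar P\,\|\,f_0^{\otimes n})\le\prod_i\cosh\Big(n\int\frac{g_i^2}{f_0}\Big)\le\exp(Cc_1^4n^2w^2Vh^d)\le e^{Cc_1^4}.$$

For small $c_1$, every test therefore has risk greater than $\delta$.

For $x\in Q_i$, condition (5) gives $|\nabla g_b(x+y)|\lesssim(a_i/h)e^{|y|/h}$. For $t\le ch^2$, it follows that

$$|P_tg_b-g_b|\le Ca_i\sqrt t/h\le a_i/2\quad\text{on }Q_i .$$

Also $p_0\asymp\pi_i$ on $Q_i$. The upper bound follows from (5), and the lower bound from integrating over $Q_i$ alone.

Thus $b_iv\ge ca_i/\pi_i$ on a fixed fraction of $Q_i$, and $b_iv\le-ca_i/\pi_i$ on its mirror image. The Poincaré inequality on $Q_i$ gives

$$\int_{Q_i}|\nabla v|^2p_0\gtrsim\pi_ih^{d-2}(a_i/\pi_i)^2\asymp wh^{d-2}.$$

Sum over the $V/h^d$ cubes and use (3). $\square$

In applications we multiply $w$ by a small constant when needed.

*Lower bounds in Theorem 1.* Choose a dyadic $h\asymp\sqrt t$ with $t\le ch^2$.

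For (a), take $\Omega=[-R,R]^d$ with $R=\lceil(nt^{d/4})^{2/(2\nu+d)}\rceil$, and $w\asymp R^{-d-\nu}$. Then $wV/h^2\asymp R^{-\nu}/t$.

For (b), take $\Omega$ from Lemma 6(c), and $w\asymp1/(n\sqrt{V_nh^d})\lesssim n^{-\gamma}$. Then $wV/h^2\asymp\sqrt{V_n}/(nt^{1+d/4})$. Lemma 4 applies in both cases. $\square$

**Lemma 5.** *For all $t>0$, $\varepsilon_t^2(1/2)\gtrsim1/(n(1+t)^2)$.*

*Proof.* Apply Lemma 4 to the single cube $Q_0$ with $w\asymp1/n$. This proves the claim for $t\le c$, and provides two undetectable alternatives $f_0\pm g$. For $t>c$, oddness gives

$$P_tg(x)=\int_{y_1>0}g(y)\varphi_t(x-y)\big(1-e^{-2x_1y_1/t}\big)\,dy .$$

On $[-\sqrt t,\sqrt t]^d$ we have $p_0\asymp t^{-d/2}$. Within this cube, the display shows that $v\ge c'(nt)^{-1/2}$ where $x_1\ge\sqrt t/2$, and $v\le-c'(nt)^{-1/2}$ where $x_1\le-\sqrt t/2$. The Poincaré inequality gives $\mathbb U_t(\pm g)\gtrsim1/(nt^2)$. $\square$

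### C.2 Proof of Proposition 2

**The radii.** For dyadic $s\in[h,h_0]$, subdivide $\Omega$ into cubes of side $s$ and take

$$w\asymp\frac1{n\sqrt{Vs^d}}=\frac{h^{2\alpha}}V\Big(\frac hs\Big)^{d/2}.$$

The hypotheses give $w\lesssim\inf_\Omega f_0$ and $w\sup f_0\lesssim s^{2\alpha}$. Lemma 4 with $s\asymp h\vee\sqrt t$ yields

$$\varepsilon_t^2(1/2)\gtrsim h^{2\alpha-2}(1\wedge h^2/t)^{1+d/4}\qquad(t\le ch_0^2).\tag{13}$$

**The alternative.** Fix an integer $k\ge d$ with $c_0(k-1)\ge1$, and a nonzero smooth $\psi$ supported inside $Q_0$. Put

$$g_*=ah^k\,\partial_1^k\big(\psi(x)\cos(x_1/h)\big),\qquad a=c_2h^\alpha .$$

Then $\int g_*=0$. By the Leibniz rule, derivatives of order $j$ are $O(ah^{-j})$, and $\|g_*\|_1\asymp a$ for small $h$. So $f_*\in\mathcal F_\alpha$ for small $c_2$, with the required total variation distance.

The function $u_*=g_*/f_0$ is $O(a/h)$-Lipschitz. Lemma 1(a) gives

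$$|\nabla v(x)|\lesssim\frac a{ht}\operatorname{tr}\operatorname{Cov}(\mu\mid x)\le\frac ah\,E[|Z|^2\mid x].$$

For a second bound, move the $k$ derivatives onto $\varphi_t$ and use $|\psi|\lesssim f_0$. For $j=0,1$, this gives

$$\frac{|\nabla^jP_tg_*(x)|}{p_0(x)}\lesssim ah^kt^{-(k+j)/2}E[(1+|Z|)^{k+j}\mid x].$$

Now $\nabla v=\nabla P_tg_*/p_0-v\nabla\log p_0$, and $|\nabla\log p_0|\le t^{-1/2}E[|Z|\mid x]$. Squaring both bounds on $\nabla v$ and applying Jensen's inequality, we obtain

$$\mathbb U_t(g_*)\lesssim c_2^2h^{2\alpha-2}(1\wedge h^2/t)^{k+1}\qquad(t>0).\tag{14}$$

**Comparison.** For $t\le ch_0^2$, the bound (14) lies below (13) when $c_2$ is small. For $t>ch_0^2\ge ch$, it is at most a constant times

$$\frac{c_2^2h^{k-1}}{(1+t)^2}\le\frac{c_2^2}{n(1+t)^2}.$$

Lemma 5 completes the proof, after decreasing $c_2$. $\square$

### C.3 Lower bounds in Proposition 3 and Theorem 3

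Apply Lemma 4 to $Q_0$, subdivided at scale $h\asymp n^{-2/(4\alpha+d)}$, with $w\asymp h^{2\alpha}$. This gives $\varepsilon^*\gtrsim\varepsilon_{\rm bulk}$.

Under (P$_\nu$), apply it to $D_R$ with $R^{-\nu}\asymp\varepsilon_{\rm tail}$ and $w\asymp h^\alpha\asymp R^{-d-\nu}$. Here $n^2w^2R^dh^d\asymp1$, and we obtain $\varepsilon^*\gtrsim\varepsilon_{\rm tail}$. This also proves the lower bound in Theorem 3(c).

For Theorem 3(a), take $\Omega$ from Lemma 6(c) with $\gamma<4\alpha/(4\alpha+d)$. Since $1\lesssim V_n\lesssim\log^dn$, the hypotheses of Proposition 2 hold.

For Theorem 3(b), take $h_0=1$ and $\Omega=[-R,R]^d$ with $R=\lceil\varepsilon_{\rm mask}^{-2/\nu}\rceil$. Then $h^\alpha\asymp\varepsilon_{\rm mask}$ and $\inf_\Omega f_0\asymp h^{2\alpha}/V$.

Theorem 2 gives both lower bounds. $\square$

### C.4 Proof of Proposition 4

If $S_t=\emptyset$, both statistics vanish. Otherwise $S_t\supset Q_0$. Couple each pair $(\mu_i,\mu_i')$ maximally, independently over $i$, and use the decomposition (7).

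Under the alternative, $\|\theta\|^2=\lambda^2\mathbb U_t(g_*)\lesssim\lambda^2r_t$, by Propositions 1 and 2. By (8) and Lemma 6, $\|\Gamma\|_{\rm HS}\lesssim nr_t$. The first two terms of (7) are therefore $O(\lambda r_t)$ in $L^2$. They vanish under the null.

The covariance $\Delta$ of $\zeta_i-\zeta_i'$ satisfies

$$\Delta\preceq2\lambda\int\kappa\otimes\kappa\,|g_*|\preceq\lambda\Gamma .$$

The difference of the last terms in (7) is a degenerate $U$-statistic with kernel

$$\langle\zeta_i-\zeta_i',\zeta_j\rangle+\langle\zeta_i',\zeta_j-\zeta_j'\rangle .$$

Its variance is $\lesssim n^{-2}\operatorname{tr}(\Delta\Gamma)\lesssim\lambda r_t^2$. $\square$

## D Auxiliary tools

**Lemma 6.** *Assume (L) or (P$_\nu$).*

*(a) $\Lambda_t\lesssim\log(e+t)$. Under (L), $\Lambda_t\le1$.*

*(b) There are sets $S_t$, each empty or containing $Q_0$, with $\sqrt{N_t(S_t)}/n+\int_{S_t^c}f_0\lesssim\Psi_t$.*

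*(c) Under (P$_\nu$), every set is $1$-regular with a fixed constant. Under (L), for each fixed $\gamma>0$, there is an $h_0$-regular union $\Omega$ of dyadic cubes of side $h_0\asymp1/\log n$, with $C_0=1$, $|\Omega|\asymp V_n$ and $\inf_\Omega f_0\ge n^{-\gamma}$.*

*Proof.* **Polynomial tails.** We have

$$(1+|z|)^{-d-\nu}\lesssim f_0(x+z)/f_0(x)\lesssim(1+|z|)^{d+\nu}.$$

This proves (c). It also bounds the conditional density of $Z$ given $x$ by $C(1+\sqrt t)^{2(d+\nu)}(1+|z|)^{d+\nu}\varphi_1(z)$. Applying Jensen's inequality to $E[e^{|Z|^2/4}\mid x]$ proves (a).

For (b), let $R=(n(t\wedge1)^{d/4})^{2/(2\nu+d)}$. If $R<1$, take $S_t=\emptyset$. Otherwise take the ball of radius $R$. Then $N_t\lesssim R^d(t\wedge1)^{-d/2}$, and the omitted mass is $O(R^{-\nu})$.

**Log-concave nulls.** Part (a) is the Brascamp–Lieb inequality for the posterior. For large $l$, the convex set $K_l=\{f_0\ge e^{-l}\}$ contains $Q_0$, and hence a fixed ball $B(0,r_0)$. Concavity of $\log f_0$ gives $K_{Ml}\subset2MK_l$ for $M\ge1$. Thus $|K_{\gamma\log n}|\asymp V_n$ for each fixed $\gamma>0$.

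For (b), take $S=K_{2\log n}$. The omitted mass is at most $n^{-1}\int\sqrt{f_0}\lesssim1/n$. Convexity gives $S+B(0,r)\subset(1+r/r_0)S$. Integrating over the distance to $S$ yields $N_t(S)\lesssim|S|\,t^{-d/2}(1+\sqrt t)^d$, as required.

For (c), put $l=\gamma\log n$. If $x\in\frac12K_l$, then $B(x,r_0/2)\subset K_l$, where $-l\le\log f_0\le C$. Every supergradient of $\log f_0$ at $x$ therefore has norm $O(l)$. Hence $f_0(y)\le f_0(x)e^{Cl|x-y|}$ for all $y$.

Choose a dyadic $h_0\asymp1/l$ with $Clh_0\le1$. Let $\Omega$ be the union of the dyadic cubes of that side which meet $\frac14K_l$. For large $n$, we have $\frac14K_l\subset\Omega\subset\frac12K_l$, which proves (c). $\square$
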